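\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{hp}{Assumption}
\renewcommand{\thehp}{D}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Optimal rates for testing the significance of a Gaussian functional covariate measured at discrete points with error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A response with values in a Hilbert space of dimension $p\le\infty$ is regressed on a random curve that is only measured at $m$ points, with Gaussian errors of fixed positive variance. We find the size of the smallest bounded Lipschitz effects that can be uniformly detected from $n$ observations, up to constants free of $n$, $m$ and $p$. The curve is Gaussian and its covariance behaves like the inverse of a differential operator of order $\beta>1$; for the Wiener process $\beta=2$. With a scalar response and independent uniform measurement points, the squared separation rate is
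$$
(\ln n)^{-\beta-1}+(m\ln n)^{-1}+m^{-\beta-1}.
$$
If the curves share a regular grid and $\beta\ge 2$, the last term becomes $m^{-\beta}$. In both cases, and for every $p$, of the order of $(\ln n)^\beta$ points per curve are necessary and sufficient to match the rate for fully observed curves. The rates are attained by a kernel $U$-statistic that uses no knowledge of the covariance, of $\beta$ or of the error variance. Given a bound on the second moment of the response, the test keeps its level in finite samples for any law of the curve. When the covariance and the error variance are known, the same rates are minimax for estimating the regression function.
\end{abstract}

\newpage

\section{Introduction}

Let $\mathcal H_1$ be a separable Hilbert space of dimension $p\in\{1,2,\dots,\infty\}$ and let $\mathcal H_2=L^2[0,1]$. Given a response $U\in\mathcal H_1$ and a random curve $W\in\mathcal H_2$, write $\delta(W)=\E[U\mid W]$. The hypothesis of no effect is
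\begin{equation}\label{null}
\delta(W)=0\qquad\text{a.s.}
\end{equation}
We study it in the usual situation where the curves themselves are not available. The data are $n$ independent copies of $(U,O)$, where the \emph{record} $O=(T,Y)$ consists of $m\ge2$ points $T=(t_1,\dots,t_m)$ of $[0,1]$ and of the measurements
\begin{equation}\label{record}
Y_j=W(t_j)+\tau\varepsilon_j,\qquad 1\le j\le m.
\end{equation}
In the \emph{independent design}, typical of longitudinal studies, the $t_j$ are independent and uniform, and are drawn anew for each curve. In the \emph{common design}, typical of spectrometric or weather data, all the curves share one regular grid.

\cite{MP} built a test of (\ref{null}) from a Gaussian kernel on $\mathcal H_2$. They showed that the rate of the Pitman alternatives it detects does not depend on the dimensions of $\mathcal H_1$ and $\mathcal H_2$. They also allowed the curves to be replaced by estimates, provided the error is of order $n^{-1/2}$. That condition was designed for estimated principal components. In model (\ref{record}) it would call for at least of the order of $n$ measurements on each curve. This leaves open how many measurements a nonparametric test really needs, what can be detected with fewer, and how the dimension of the response affects the answer.

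We settle these questions, in the minimax sense and up to constants, for bounded Lipschitz effects $\delta$, Gaussian errors with a fixed $\tau>0$, and Gaussian curves of regularity $\beta>1$ in the sense of Assumption \ref{D} below. For the common design we suppose $\beta\ge2$. Define
\begin{equation}\label{bg}
b_m=\frac{p\wedge m^{1/\beta}}{m},\qquad
g_m=\begin{cases}(p\wedge m)\,m^{-\beta-1}&\text{in the independent design,}\\
(p\wedge m)\,m^{-\beta}&\text{in the common design.}\end{cases}
\end{equation}
Our main result is that the smallest value of $\E\|\delta(W)\|^2$ that can be uniformly detected has the order
\begin{equation}\label{rate}
\rho_{n,m}^2=\frac{p\wedge\ln n}{(\ln n)^{\beta+1}}+\frac{b_m}{\ln n}+g_m .
\end{equation}
No relation between $n$, $m$ and $p$ is imposed.

The first term in (\ref{rate}) is present even with fully observed curves. The second is due to the measurement errors. It is of no larger order than the first exactly when $m$ is at least of order $(\ln n)^\beta$, whatever $p$ is. The third term does not decrease with $n$: it is the size of the largest effect that leaves no trace in the conditional mean given $m$ points. On a common grid such effects are easy to find, since nothing is seen between the grid points. We show that they also exist in the independent design, where every configuration of $m$ points is eventually approached, and that their squared size is then smaller by a factor of exact order $m$.

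For means and covariances, the passage from sparse to dense sampling is well understood; see \cite{HMW}, \cite{CY} and \cite{ZW}. The comparison of the two designs follows \cite{CY}. \cite{ZYZ} treated functional linear regression, and \cite{PS} goodness-of-fit tests for the mean. The thresholds for $m$ in this literature are typically powers of $n$. \cite{ZhW} pointed out that sparse sampling restricts the hypotheses that can be tested in the two-sample problem. With a scalar covariate, logarithmic rates caused by Gaussian measurement errors go back to \cite{FT}.

Nonparametric tests of (\ref{null}) with fully observed curves were also proposed by \cite{DFV} and \cite{PSS}. For estimation with fully observed curves, the unavoidable slow rates were studied by \cite{Mas} and \cite{Meister}, and the integrated risk for Lipschitz maps by \cite{AMP} and \cite{Liu}. The first term of (\ref{rate}) belongs to that line of work. We prove it because we need it for testing and uniformly in $p$. Our contribution is the dependence on the sampling of the curves. To our knowledge, minimax rates had not been obtained for a general nonparametric regression on curves observed as in (\ref{record}).

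Section \ref{sec_met} presents the inequality on which the results rest and the test statistic. Section \ref{sec_th} gives the level of the test, its power and the matching lower bound. Estimation is considered in section \ref{sec_est}. All the proofs are in section \ref{sec_proofs}.

\section{The method}\label{sec_met}

We begin with some notation. The norms of $\mathcal H_1$, $\mathcal H_2$ and $\R^k$ are $\|\cdot\|$, $\|\cdot\|_2$ and $|\cdot|$. Let $\mathcal L$ be the set of maps $\delta:\mathcal H_2\to\mathcal H_1$ such that
$$
\|\delta(w)\|\le1,\qquad\|\delta(w)-\delta(w')\|\le\|w-w'\|_2,\qquad w,w'\in\mathcal H_2,
$$
and put $\|\delta\|_W^2=\E\|\delta(W)\|^2$. The covariance function of $W$ and the associated operator are both denoted by $\K$, and $\HH$ is the reproducing kernel Hilbert space of $\K$. The $L^2$ Sobolev space of real order $r$ is $H^r$. The intervals $((j-1)/d,j/d]$, $1\le j\le d$, are the \emph{cells of order $d$}. A set of $d$ points is \emph{regular} if it has one point in each of them.

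\begin{hp}\label{D}\hspace{0pt}
\begin{enumerate}
\item[(a)] The observations come from independent copies of $(U,W,T,\varepsilon)$, where $(U,W)$, $T$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ are independent and $\E\|U\|^2\le1$.
\item[(b)] The vector $\varepsilon$ is standard normal, $\tau>0$, and $W$ is a centered Gaussian process with continuous paths. For some $\beta>1$ and $A>0$,
$$\|h\|_{H^{\beta/2}(0,1)}\le A\|h\|_{\HH}\qquad\text{for all }h\in\HH.$$
\item[(c)] Either $t_1,\dots,t_m$ are independent and uniform on $[0,1]$, or $T$ is a nonrandom regular set and $\beta\ge2$.
\item[(d)] Every smooth function $h$ with compact support in $(0,1)$ can be written $h=\K\theta$ with $\|\theta\|_2\le A\|h\|_{H^\beta(\R)}$.
\end{enumerate}
\end{hp}

Part (b) bounds the roughness of the curves. Part (d) says that they are no smoother than (b) requires, and is used only for lower bounds. Both hold with $\beta=2$ for the Wiener process, the Brownian bridge and the Ornstein--Uhlenbeck process; for the first two, $\theta=-h''$. They hold with $\beta=2k+2$ for the $k$ times integrated Wiener process. For any $\beta>1$ they hold for a stationary periodic process whose Fourier coefficients have variances of exact order $(1+|k|)^{-\beta}$.

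Unless otherwise stated, the letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\beta$, $A$ and $\tau$.

\subsection{The idea behind the test}

The part of the effect that remains visible in a record is measured by
$$
V(\delta)=\E\big\|\E[\delta(W)\mid O]\big\|^2 .
$$
The following lemma says how small it can be.

\begin{lem}\label{fund}
Suppose that Assumption \ref{D}-(a,b,c) holds.
\begin{enumerate}
\item[(a)] There is $C_0$ such that every $\delta\in\mathcal L$ with $\|\delta\|_W^2\ge C_0\,g_m$ satisfies
$$
V(\delta)\ge\frac14\,\|\delta\|_W^2\,\exp\left(-\frac{C_0\,b_m}{\|\delta\|_W^2}\right).
$$
\item[(b)] If Assumption \ref{D}-(d) also holds, there is $\delta\in\mathcal L$ with $\|\delta\|_W^2\ge c\,g_m$ and $V(\delta)=0$. In the independent design it can be chosen so that
$$
\E[\delta(W)\mid W(t_1),\dots,W(t_m)]=0\quad\text{a.s.},\qquad\text{for all }t_1,\dots,t_m\in[0,1].
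$$
\end{enumerate}
\end{lem}

Here is the reason for the factor $m$ between the two designs, when $p=1$. Half of the points determine the curve, errors aside, up to a residual whose covariance operator has norm of order $m^{-\beta}$. As a function of that residual, a Lipschitz effect is close to a polynomial of degree about $m^{-\beta}/\|\delta\|_W^2$. On a common grid only the degree zero is seen. In the independent design each of the remaining points can probe one factor of a monomial, so that all the degrees up to $m/2$ are seen. This last principle is the one by which a covariance is estimated from two points per curve, as in \cite{YMW}.

The effects in part (b) are analogous to the invisible functions of tomography \citep{Logan} and to correlation-immune functions \citep{Sieg}.

\subsection{The test statistic}\label{sec_stat}

We compare two records directly, without reconstructing the curves. A \emph{working model} consists of a centered Gaussian process $W'$, defined at the possible design points, and of an error variance $s>0$. For two records $o$ and $\tilde o$, let $f(o,\tilde o)$ be the joint normal density of their measurements, computed as if both were taken on the same curve $W'$ with independent errors of variance $s$. Define
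\begin{equation}\label{kernel}
\varphi(o,\tilde o)=\frac{f(o,\tilde o)}{\{f(o,o)f(\tilde o,\tilde o)\}^{1/2}} .
\end{equation}
This is a positive semidefinite kernel with values in $[0,1]$. Kernels of this kind were proposed for classification by \cite{Seeger}. On a common grid, a direct calculation gives
$$
\varphi(o,\tilde o)=\exp\Big(-\frac12\sum_k\frac{\theta_k}{s(s+2\theta_k)}\{\phi_k^\top(y-\tilde y)\}^2\Big),
$$
where $(\theta_k,\phi_k)$ are the eigenelements of the working covariance matrix. In that case (\ref{kernel}) is the weighted Gaussian kernel of \cite{MP}, with particular weights.

Let $n_1=\lfloor n/2\rfloor\ge2$ and $D=\lfloor n^{1/20}\rfloor$. The working models are built from the records with index $i>n_1$. There is one for each pair $(\ell,s)$ with
$$
\ell\in\{1,2,4,\dots\},\quad \ell\le (m/2)\wedge n,\qquad s\in\{j/D:1\le j\le D^2\},
$$
and the corresponding kernel $\varphi_{\ell,s}$ uses only $\ell$ points of each record. Below, $M_+$ is the symmetric part of a matrix $M$ with its negative eigenvalues replaced by zero.

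In the independent design we keep the first $\ell$ points. Let $\chi(t)\in\R^D$ be the vector of the indicators of the cells of order $D$, multiplied by $\sqrt D$. The working covariance is $\chi(t)^\top\widehat M_+\chi(t')$, where
$$
\widehat M=\frac1{n-n_1}\sum_{i>n_1}Y_{i1}Y_{i2}\,\chi(t_{i1})\chi(t_{i2})^\top .
$$
In the common design we keep the leftmost grid point of each cell of order $\ell$. The working covariance matrix is $(\widehat S-s\,\Id)_+$, where $\widehat S$ is the empirical second moment matrix of the retained measurements.

Let $\bar\varphi$ be the average of all the kernels $\varphi_{\ell,s}$. The test statistic is
$$
I_n=\frac1{n_1(n_1-1)}\sum_{1\le i\ne j\le n_1}\langle U_i,U_j\rangle_{\mathcal H_1}\,\bar\varphi(O_i,O_j).
$$

\section{Asymptotic theory}\label{sec_th}

We consider in turn the behavior of $I_n$ under (\ref{null}), its behavior under Lipschitz alternatives, and the limits that apply to every test.

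\subsection{The critical values}

For $\alpha\in(0,1)$, we reject (\ref{null}) when $I_n\ge c_{\alpha,n}=[2/\{\alpha n_1(n_1-1)\}]^{1/2}$.

\begin{theor}\label{level}
Under Assumption \ref{D}-(a) and the hypothesis (\ref{null}), $\Pb(I_n\ge c_{\alpha,n})\le\alpha$.
\end{theor}

No condition on the laws of the curve and of the errors is involved. The critical value is conservative, but this has no effect on the rates.

\subsection{The power of the test}

\begin{theor}\label{upper}
Suppose that Assumption \ref{D}-(a,b,c) holds. There are $C$ and $n_0=n_0(\alpha,\beta,A,\tau)$ such that, for all $n\ge n_0$, $m\ge2$ and $1\le p\le\infty$,
$$
\Pb(I_n\ge c_{\alpha,n})\ge1-Cn^{-1/2}
$$
whenever $\delta\in\mathcal L$ and $\|\delta\|_W\ge C\rho_{n,m}$.
\end{theor}

\subsection{The optimality of the rate}

\begin{theor}\label{lower}
Fix a law of $(W,T,\varepsilon)$ and a value of $\tau$ that satisfy Assumption \ref{D}. There are $c>0$ and a sequence $\epsilon_n\to0$, depending only on $\beta$, $A$ and $\tau$, with the following property. For all $n\ge4$, $m\ge2$ and $1\le p\le\infty$, there is a law $\Pb_0$ satisfying (\ref{null}) such that every test has
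$$
\Pb_\delta(\text{reject})\le\Pb_0(\text{reject})+\epsilon_n
$$
for some law $\Pb_\delta$ with $\delta\in\mathcal L$ and $\|\delta\|_W\ge c\,\rho_{n,m}$. Both laws satisfy Assumption \ref{D}-(a), with $\|U\|=1$.

If $\rho_{n,m}$ is given its value for the independent design, the statement holds for any law of $T$.
\end{theor}

Thus $\rho_{n,m}$ is the minimax separation rate, and knowing $\K$ and $\tau$ would not improve it. By the last assertion, no other way of drawing $m$ points independently of the curve improves on independent uniform points.

\medskip
\noindent\textbf{Remark 1.} The lower bound given by the first term of (\ref{rate}) is proved below with the $W_i$ observed. The ratio of the second term to the first is at least $\{(\ln n)^\beta/m\}^{1-1/\beta}$ when $m\le(\ln n)^\beta$. When $m\ge(\ln n)^\beta$, the first term is the largest of the three. Hence the rate for fully observed curves is attained if and only if $m$ is at least of order $(\ln n)^\beta$. For the Wiener process, with $L=\ln n$, the orders of $\rho^2_{n,m}$ are as follows.
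\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & independent design & common design\\
\hline
scalar response & $L^{-3}+m^{-1}L^{-1}+m^{-3}$ & $L^{-3}+m^{-1}L^{-1}+m^{-2}$\\
functional response & $L^{-2}+m^{-1/2}L^{-1}+m^{-2}$ & $L^{-2}+m^{-1}$\\
\hline
\end{tabular}
\end{center}
The dimension of the response, which plays no part in the Pitman rates of \cite{MP}, affects each term of the uniform rate. It does not affect the order of the number of points needed.

\section{The estimation case}\label{sec_est}

Since Lemma \ref{fund} applies to half the difference of two elements of $\mathcal L$, it also determines the accuracy with which $\delta$ can be estimated.

\begin{theor}\label{estim}
Suppose that Assumption \ref{D} holds and that $\K$ and $\tau$ are known. For $n\ge n_0(\beta,A,\tau)$, $m\ge2$ and $1\le p\le\infty$,
$$
c\,\rho_{n,m}^2\le\inf_{\widehat\delta}\,\sup\,\E\|\widehat\delta-\delta\|_W^2\le C\rho_{n,m}^2 .
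$$
The infimum is over the estimators based on $(U_i,O_i)$, $1\le i\le n$. The supremum is over the conditional laws of $U$ given $W$ with $\delta\in\mathcal L$ and $\E\|U\|^2\le1$.
\end{theor}

\section{Technical results and proofs}\label{sec_proofs}

Throughout, $L=\ln n$, and $W_T$ is the vector of the values of $W$ on $T$.

\begin{lem}\label{samp}
Suppose that Assumption \ref{D}-(b) holds.

(a) For every regular set $\{t_1,\dots,t_d\}$ and every $h\in\HH$,
$$
\|h\|_2^2\le\frac1d\sum_Q\sup_Qh^2\le C\Big(\frac1d\sum_{j=1}^dh(t_j)^2+d^{-\beta}\|h\|_\HH^2\Big),
$$
where $Q$ runs over the cells of order $d$.

(b) The $i$th eigenvalue of $\K$ is at most $Ci^{-\beta}$. If $\|h\|_2^2\le x\|h\|_\HH^2$ on a closed subspace of $\HH$, then the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the quadratic form $\|h\|_2^2$ on this subspace satisfy
$$
0<\lambda_i\le\min(x,Ci^{-\beta}),\qquad\sum_i\lambda_i\le Cx^{1-1/\beta}.
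$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{samp}]
(a) Let $k=\lceil\beta/2\rceil$. For $d<2k$ the claim follows from the Sobolev embedding. Otherwise, cover $(0,1]$ by blocks $B$ of $2k$ consecutive cells, each cell lying in at most two blocks. By the Bramble--Hilbert lemma \citep{DS}, the Sobolev embedding and scaling, there is a polynomial $\pi$ of degree less than $k$ with
$$
\sup_B|h-\pi|^2\le Cd^{1-\beta}|h|^2_{H^{\beta/2}(B)},
$$
where $|\cdot|_{H^{\beta/2}(B)}$ is the Sobolev--Slobodeckij seminorm. Taking every second point $t_j$ of $B$ gives $k$ points at mutual distances at least $1/d$. Lagrange interpolation then yields $\sup_B|\pi|\le C\max_{t_j\in B}|\pi(t_j)|$. Hence
$$
\sup_Bh^2\le C\sum_{t_j\in B}h(t_j)^2+Cd^{1-\beta}|h|^2_{H^{\beta/2}(B)}.
$$
It remains to sum over the blocks.

(b) The functions that vanish on a regular set of $d$ points form a subspace of codimension at most $d$, on which $\|h\|_2^2\le Cd^{-\beta}\|h\|_\HH^2$. The upper bounds follow by the min-max principle, since the eigenvalues of $\|h\|_2^2$ on $\HH$ are the nonzero eigenvalues of $\K$. The $\lambda_i$ are positive because the elements of $\HH$ are continuous.
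\end{proof}

We recall some facts from Chapter 4 of \cite{Janson}. Identify $\HH$ with the Gaussian space spanned by $W$, so that $W(t)$ corresponds to $\K_t=\K(t,\cdot)$. The space of square integrable functions of $W$ is the orthogonal sum of the symmetric tensor powers of $\HH$. For a contraction $P$ of $\HH$, the operator $\Gamma(P)$ acts as $P^{\otimes k}$ on the $k$th power. It acts coordinatewise on $\mathcal H_1$-valued variables. If $0\le P\le P'$, then $0\le\Gamma(P)\le\Gamma(P')$. Moreover $\Gamma(P_0\oplus P_1)=\Gamma(P_0)\otimes\Gamma(P_1)$. In any Gaussian space, if $P$ is an orthogonal projection then $\Gamma(P)$ is the conditional expectation given the variables in its range.

For an orthonormal basis $(e_i)$ of $\HH$ we have $W=\sum_i\zeta_ie_i$ with independent standard normal $\zeta_i$. We denote by $F_\nu\in\mathcal H_1$ the coefficients of $F=\delta(W)$ on the orthonormal Hermite polynomials in $(\zeta_i)$, where $\nu=(\nu_i)$ is a multi-index. If $Pe_i=e^{-a_i}e_i$, then $\Gamma(P)$ multiplies $F_\nu$ by $e^{-a\cdot\nu}$, with $a\cdot\nu=\sum_ia_i\nu_i$. Part (b) of the next lemma is a weighted form of the Gaussian Sobolev estimate for Lipschitz maps; see \cite{AGM}.

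\begin{lem}\label{chaos}
Let $\delta\in\mathcal L$ and $F=\delta(W)$.

(a) For a fixed $T$, define $J_T$ by $\langle h,J_Th\rangle_\HH=\tau^{-2}\sum_{j}h(t_j)^2$ and let $P_T=J_T(\Id+J_T)^{-1}$. Then $\E\|\E[F\mid Y]\|^2=\langle F,\Gamma(P_T)F\rangle$. The Gaussian variable corresponding to $h\in\HH$ has conditional variance $\langle h,(\Id+J_T)^{-1}h\rangle_\HH$ given $Y$.

(b) For all weights $a_i\ge0$,
$$
\sum_\nu(a\cdot\nu)\|F_\nu\|^2\le\min\Big\{p\,\sup_{|v|\le1}\Big\|\sum_iv_i\sqrt{a_i}\,e_i\Big\|_2^2,\ \sum_ia_i\|e_i\|_2^2\Big\},
$$
the supremum being over finitely supported sequences $v$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{chaos}]
(a) Let $Sh=(h(t_j)/\tau)_j$, so that $J_T=S^*S$. In the Gaussian space spanned by $W$ and $\varepsilon$, consider the projection on the span of the $Y_j$. Its compression to $\HH$ is $S^*(\Id+SS^*)^{-1}S=P_T$. Both claims follow.

(b) By monotone convergence we may suppose that finitely many weights are nonzero. As a function of the corresponding $\zeta_i$, the others being fixed, $F$ is Lipschitz, hence differentiable almost everywhere. The left side equals $\sum_ia_i\E\|\partial_iF\|^2$. This is the expected squared Hilbert--Schmidt norm of the map $v\mapsto\sum_iv_i\sqrt{a_i}\,\partial_iF$. This map has rank at most $p$, and the norm of its value at $v$ is at most $\|\sum_iv_i\sqrt{a_i}e_i\|_2$.
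\end{proof}

\begin{proof}[Proof of Lemma \ref{fund}-(a)]
Write $\rho=\|\delta\|_W$ and $F=\delta(W)$. Since $\rho\le1$, the statement is void for bounded $m$ if $C_0$ is large. So we suppose that $m$ is large.

In the independent design, let $T_0$ consist of the first $\lfloor m/2\rfloor$ points and $T_1$ of the other $m_1=\lceil m/2\rceil$. In the common design, let $T_0=T$, let $T_1$ be empty and $m_1=0$. Write $J_0$ and $J_1$ for $J_{T_0}$ and $J_{T_1}$. Let $d$ be an integer between $m/(64\ln m)$ and $m$, to be chosen in Step 4. Let $\mathcal E_d$ be the event that each cell of order $d$ contains at least $m/(8d)$ points of $T_0$. On this event $T_0$ contains $\lceil m/(8d)\rceil$ disjoint regular sets of $d$ points. Averaging Lemma \ref{samp}-(a) over them gives
\begin{equation}\label{obs}
\|h\|_2^2\le C\big(m^{-1}\langle h,J_0h\rangle_\HH+d^{-\beta}\|h\|_\HH^2\big),\qquad h\in\HH .
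\end{equation}
In Steps 1 to 3, $T_0$ is fixed in $\mathcal E_d$.

\emph{Step 1: separation of the two groups of points.} Let $\HH_0$ be spanned by the eigenvectors of $J_0$ with eigenvalue at least $m^{1-\beta}$. Let $\HH_1$ be its orthogonal complement and $\Pi$ the projection on $\HH_1$. By (\ref{obs}),
\begin{equation}\label{resid}
\|h\|_2^2\le Cd^{-\beta}\|h\|_\HH^2,\qquad h\in\HH_1 .
\end{equation}
By the Sobolev embedding, $\sup_t\K(t,t)\le C_1\tau^2$ for some $C_1\ge1$. Put $\kappa=m^{-\beta}/(2C_1)$, so that the norm of $\kappa J_1$ is at most $m^{1-\beta}/2$. For $h=h_0+h_1\in\HH_0\oplus\HH_1$,
\begin{align*}
\langle h,J_Th\rangle_\HH&\ge\langle h_0,J_0h_0\rangle_\HH+\kappa\big\{\tfrac12\langle h_1,J_1h_1\rangle_\HH-\langle h_0,J_1h_0\rangle_\HH\big\}\\
&\ge\tfrac12\langle h_0,J_0h_0\rangle_\HH+\tfrac\kappa2\langle h_1,J_1h_1\rangle_\HH .
\end{align*}
The function $x/(1+x)$ is operator monotone, and it is at least $x/2$ on $[0,1]$. Therefore $P_T\ge P_0\oplus P_1$, where
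$$
P_0=J_0(2\,\Id+J_0)^{-1}\ \text{ on }\HH_0,\qquad P_1=\frac\kappa{4\tau^2}\sum_{t\in T_1}R_t\ \text{ on }\HH_1,
$$
and $R_t$ is the positive operator $h\mapsto h(t)\,\Pi\K_t$.

\emph{Step 2: averaging over $T_1$.} Let $R=\int_0^1R_t\,dt$, the operator of the quadratic form $\|h\|_2^2$ on $\HH_1$. For $k\le m_1$, expand $P_1^{\otimes k}$. All the terms are positive operators, and we keep a single one, in which the $k$ factors involve $k$ different points of $T_1$. By independence,
$$
\E[P_1^{\otimes k}\mid T_0]\ge\Big(\frac\kappa{4\tau^2}R\Big)^{\otimes k},\qquad0\le k\le m_1 .
$$
Let $(e_i)_{i\in\mathcal I_0}$ be an orthonormal eigenbasis of $J_0$ on $\HH_0$, with eigenvalues $x_i$. Let $(e_i)_{i\in\mathcal I_1}$ be an orthonormal eigenbasis of $R$, with eigenvalues $\lambda_i\le C_1\tau^2$. Define the positive weights
$$
a_i=\ln(1+2/x_i),\quad i\in\mathcal I_0,\qquad a_i=\ln\{4\tau^2/(\kappa\lambda_i)\},\quad i\in\mathcal I_1,
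$$
and let $\deg_1\nu=\sum_{i\in\mathcal I_1}\nu_i$. Since $\Gamma(P_T)\ge\Gamma(P_0)\otimes\Gamma(P_1)$ and $P_0$ does not depend on $T_1$,
\begin{equation}\label{diag}
\E\big[\langle F,\Gamma(P_T)F\rangle\mid T_0\big]\ge\sum_{\deg_1\nu\le m_1}e^{-a\cdot\nu}\|F_\nu\|^2 .
\end{equation}

\emph{Step 3: location of the coefficients.} Lemma \ref{chaos}-(b), Lemma \ref{samp}-(b) and (\ref{resid}) give
\begin{equation}\label{deg}
\sum_\nu(\deg_1\nu)\|F_\nu\|^2\le C\min(pd^{-\beta},d^{1-\beta})\le C_2(p\wedge m)d^{-\beta}.
\end{equation}
We claim that also
\begin{equation}\label{energy}
\sum_\nu(a\cdot\nu)\|F_\nu\|^2\le C_3\,b_m=C_3\min(p/m,\ m^{1/\beta-1}).
\end{equation}
We apply Lemma \ref{chaos}-(b) separately to the weights indexed by $\mathcal I_1$ and by $\mathcal I_0$. Since $\beta>1$, $\beta-1>1-1/\beta$ and $d\ge m/(64\ln m)$,
\begin{equation}\label{slack}
d^{-\beta}\ln m\le C/m,\qquad d^{1-\beta}\ln m\le Cm^{1/\beta-1}.
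\end{equation}

The $e_i$, $i\in\mathcal I_1$, are orthogonal in $\mathcal H_2$, and the $j$th largest of the $\lambda_i$ is at most $C(j\vee d)^{-\beta}$. So the supremum in Lemma \ref{chaos}-(b) is $\sup_ia_i\lambda_i\le Cd^{-\beta}\ln m$, and the sum is $\sum_ia_i\lambda_i\le Cd^{1-\beta}\ln m$.

For $i\in\mathcal I_0$ we have $a_ix_i\le2$ and $a_i\le C\ln m$. By (\ref{obs}), the supremum is at most $C(m^{-1}+d^{-\beta}\ln m)$. To bound the sum, note that $a_i>u$ means $x_i<2/(e^u-1)$. Apply (\ref{obs}) and Lemma \ref{samp}-(b) to the span of the corresponding $e_i$. This gives
\begin{align*}
\sum_{i\in\mathcal I_0}a_i\|e_i\|_2^2&=\int_0^{C\ln m}\sum_{i\in\mathcal I_0:\,a_i>u}\|e_i\|_2^2\,du\\
&\le C\int_0^{C\ln m}\Big[\{m(e^u-1)\}^{1/\beta-1}+d^{1-\beta}\Big]du\le C\big(m^{1/\beta-1}+d^{1-\beta}\ln m\big).
\end{align*}
In view of (\ref{slack}), the claim (\ref{energy}) is proved.

\emph{Step 4: choice of $d$.} Suppose that
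\begin{equation}\label{condd}
C_2(p\wedge m)d^{-\beta}\le(m_1+1)\rho^2/4 .
\end{equation}
By (\ref{deg}), (\ref{energy}) and Markov's inequality, the indices with $\deg_1\nu\le m_1$ and $a\cdot\nu\le4C_3b_m/\rho^2$ carry at least half of $\sum_\nu\|F_\nu\|^2=\rho^2$. Lemma \ref{chaos}-(a) and (\ref{diag}) then yield
$$
V(\delta)\ge\Pb(\mathcal E_d)\,\frac{\rho^2}2\exp(-4C_3b_m/\rho^2).
$$
In the common design take $d=m$. The event $\mathcal E_d$ is sure, and (\ref{condd}) holds if $C_0$ is large.

In the independent design, try first $d=\lfloor m/(32\ln m)\rfloor$. The Chernoff bound gives $\Pb(\mathcal E_d)\ge1-d\,e^{-m/(32d)}\ge1/2$, so we are done if (\ref{condd}) holds. If it fails, then $\rho^2\le C(p\wedge m)m^{-\beta-1}(\ln m)^\beta$. As $b_m\ge(p\wedge m)m^{1/\beta-2}$ and $\beta+1/\beta>2$, it follows that
$$
b_m/\rho^2\ge c\,m^{\beta+1/\beta-1}(\ln m)^{-\beta}\ge c\,m .
$$
In this case take $d=\lfloor m/2\rfloor$. Now (\ref{condd}) holds if $C_0$ is large, and $\Pb(\mathcal E_d)\ge d!/d^d\ge e^{-m}\ge\exp(-Cb_m/\rho^2)$.
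\end{proof}

All the lower bounds use the following local coordinates of the curve.

\begin{lem}\label{coord}
Suppose that Assumption \ref{D}-(b,d) holds. Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\|\psi\|_2=1$. For every $N\ge1$ there is a linear map $\xi:\mathcal H_2\to\R^N$ of norm at most $CN^{\beta/2}$ such that $\xi=\xi(W)$ satisfies
$$
c_1|v|^2\le\mathrm{Var}(v^\top\xi)\le c_2|v|^2,\quad v\in\R^N,\qquad
\mathrm{Cov}(\xi_j,W(t))=N^{(1-\beta)/2}\psi(Nt-j+1).
$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{coord}]
Let $h_v(t)=N^{(1-\beta)/2}\sum_jv_j\psi(Nt-j+1)$, so that $\|h_v\|_2=N^{-\beta/2}|v|$. The bound $\|h_v\|_{H^r(\R)}\le C_rN^r\|h_v\|_2$ is clear for integer $r$, and extends to $r=\beta$ by interpolation. Let $\theta_v$ be the solution of $\K\theta_v=h_v$ of least norm. It is linear in $v$, and $\|\theta_v\|_2\le CN^{\beta/2}|v|$. Define $\xi$ by $v^\top\xi(w)=\langle\theta_v,w\rangle_{\mathcal H_2}$. The bound on the norm and the covariance formula follow. Finally,
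$$
\mathrm{Var}(v^\top\xi)=\|h_v\|_\HH^2=\langle\theta_v,h_v\rangle_{\mathcal H_2}\le C|v|^2,
$$
and $A^2\|h_v\|_\HH^2\ge\sum_Q|h_v|^2_{H^{\beta/2}(Q)}=|\psi|^2_{H^{\beta/2}(0,1)}|v|^2$, where $Q$ runs over the cells of order $N$.
\end{proof}

We also use one normalization repeatedly. Let $k\le p$ be finite, and identify $\R^k$ with the span of orthonormal vectors $u_1,\dots,u_k$ of $\mathcal H_1$. If $F:\mathcal H_2\to[-1,1]^k$ is $\Lambda$-Lipschitz, $\Lambda\ge k$ and $\E|F(W)|^2\ge ck$, then
\begin{equation}\label{norml}
\delta=F/\Lambda\in\mathcal L,\qquad\max_q|\delta_q|\le1/k,\qquad\|\delta\|_W^2\ge ck/\Lambda^2 .
\end{equation}
When $N$ is a power of two, $\omega_1,\dots,\omega_N\in\{-1,1\}^N$ denote the rows of a Hadamard matrix. They are orthogonal, so $x\mapsto(\omega_q^\top x)_{q\le k}$ has norm $\sqrt N$ for $k\le N$.

\begin{proof}[Proof of Lemma \ref{fund}-(b)]
Consider first the common design, and take $N=2m$ and $k=p\wedge m$. At least $m$ cells of order $N$ contain no design point. The corresponding $\xi_j$ are uncorrelated with $W_T$, hence independent of the record. Let $F$ be the vector of the sines of $k$ of them. Then $\E[F\mid O]=0$, and (\ref{norml}) applies with $\Lambda=CN^{\beta/2}$, which is at least $k$ since $\beta\ge2$.

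We now construct an effect that is invisible from all sets of $m$ points at once. Let $N$ be the smallest power of two with $N\ge2c_2m/c_1$, and let $k=p\wedge N$ and $M=4/\sqrt{c_1}$. Fix $q\le k$. For $S\subset[N]=\{1,\dots,N\}$ put
$$
Z_S=M\sum_{j\in S}\omega_{qj}\xi_j,\qquad X_S=\frac{\cos Z_S}{\E\cos Z_S},\qquad D_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}X_{S'} .
$$
Let $T$ be any set of at most $m$ points, and let $B$ be the set of the indices of the cells of order $N$ that meet $T$. By the Gaussian conditioning formula, $\E[X_S\mid W_T]=\cos\widehat Z_S/\E\cos\widehat Z_S$, where $\widehat Z_S=\E[Z_S\mid W_T]$. Since $\E[\xi_j\mid W_T]=0$ for $j\notin B$, this depends on $S$ only through $S\cap B$. If $S$ contains some $j\notin B$, the terms $S'$ and $S'\cup\{j\}$ therefore cancel in $\E[D_S\mid W_T]$. In particular $\E[D_S\mid W_T]=0$ whenever $|S|>m$.

By M\"obius inversion, $X_{[N]}=\sum_SD_S$. Define
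$$
2F_q=(\E\cos Z_{[N]})\sum_{|S|>m}D_S=\cos Z_{[N]}-(\E\cos Z_{[N]})\sum_{|S|\le m}D_S .
$$
Then $\E[F_q\mid W_T]=0$ for every such $T$. The last term is a linear combination of the $\cos Z_{S'}$ with $|S'|\le m$. As $\E\cos Z_S=\exp\{-\mathrm{Var}(Z_S)/2\}$, the absolute values of its coefficients sum to at most
$$
3^N\exp\{-M^2(c_1N-c_2m)/2\}\le3^Ne^{-4N}\le e^{-2N}.
$$
Hence $|F_q|\le1$. Since $\E\cos^2Z_{[N]}\ge1/2$, we also have $\E F_q^2\ge1/16$.

As a function of $\xi$, the vector of the $k$ leading terms is $M\sqrt N$-Lipschitz. The vector of the corrections has Lipschitz constant at most $\sqrt k\,e^{-2N}M\sqrt N\le M\sqrt N$. So (\ref{norml}) applies to $F=(F_q)_{q\le k}$ with $\Lambda=CN^{(\beta+1)/2}$, and gives $\|\delta\|_W^2\ge c(p\wedge m)m^{-\beta-1}$. Since $T$ and $\varepsilon$ are independent of $W$, we have $V(\delta)=0$ for any law of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
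Condition on the records with index $i>n_1$. Under (\ref{null}), $\E[U\mid O]=0$, so the terms of $I_n$ indexed by different unordered pairs are centered and uncorrelated. Each has second moment at most $(\E\|U\|^2)^2\le1$. Thus $\E I_n^2\le2/\{n_1(n_1-1)\}$, and Chebyshev's inequality concludes.
\end{proof}

The next lemma passes from $V(\delta)$ to the mean of the statistic, and allows for an incorrect working model.

\begin{lem}\label{transfer}
Let $\varphi$ be the kernel of a working model $(W',s)$, and let $\K'_T$ be the covariance matrix of $W'_T$. Consider any coupling $(W,W')$, independent of $(T,\varepsilon)$. Let $\eta$ be the expected total variation distance between $\mathcal N(W_T,\tau^2\Id)$ and $\mathcal N(W'_T,s\,\Id)$, and let $\Delta=\E\det(\Id+\K'_T/s)$. For $\delta\in\mathcal L$, the number $I(\varphi)=\E[\langle U_1,U_2\rangle_{\mathcal H_1}\varphi(O_1,O_2)]$ is nonnegative and
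$$
I(\varphi)^{1/2}\ge\Delta^{-1/2}\{V(\delta)-2\eta\}_+^2-2\eta .
$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{transfer}]
Let $\gamma$ be the law of $W'$ and $O'=(T,W'_T+\sqrt s\,\varepsilon)$. Let $\Psi_o$ be the density with respect to $\gamma$ of the law of $W'$ given $O'=o$. Put $w(o)=1/\|\Psi_o\|_{L^2(\gamma)}\le1$. By Bayes' formula, $\varphi(o,\tilde o)=w(o)w(\tilde o)\langle\Psi_o,\Psi_{\tilde o}\rangle_{L^2(\gamma)}$. Hence $I(\varphi)$ is the squared norm in $L^2(\gamma;\mathcal H_1)$ of
\begin{equation}\label{opB}
\mathcal B\delta=\E[w(O)\Psi_O\,\delta(W)].
\end{equation}
Moreover $\E\,w(O')^{-2}=\Delta$. Indeed, for fixed $T$ one can diagonalize $\K'_T$, and a Gaussian integration shows that a coordinate of variance $\theta$ contributes the factor $1+\theta/s$.

Define $u(W')=\E[\delta(W)\mid W']$ and
$$
G(o)=\E[\delta(W)\mid O=o],\qquad G'(o)=\E[\delta(W)\mid O'=o]=\int u\,\Psi_o\,d\gamma .
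$$
These three functions are bounded in norm by 1. Replacing $O$ by $O'$ in the expectation of a function of $(W,O)$ bounded by 1 changes it by at most $2\eta$. Taking the scalar product of $\mathcal B\delta$ with $u$, we obtain
$$
I(\varphi)^{1/2}\ge\E[w(O)\langle\delta(W),G'(O)\rangle]\ge\E[w(O')\|G'(O')\|^2]-2\eta .
$$
By the Cauchy--Schwarz inequality, the last expectation is at least $\Delta^{-1/2}(\E\|G'(O')\|)^2$. Finally,
$$
\E\|G'(O')\|\ge\E\langle\delta(W),G(O')\rangle\ge\E\langle\delta(W),G(O)\rangle-2\eta=V(\delta)-2\eta ,
$$
and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\varkappa=\min(\beta-1,1)/2$ and $\varkappa_0=\varkappa/30$. Let $\ell$ be the largest power of two not exceeding $\min\{m/2,(c_0L)^\beta\}$, where $c_0\le1$ will be fixed in Step 2. For $n$ large, $\ell\le D$ and the grid of variances contains some $s\in[\tau^2,\tau^2+1/D]$. We study the kernel $\varphi_{\ell,s}$, and $T$ now denotes the $\ell$ retained points. They are independent and uniform, or form a regular set, so Lemma \ref{fund}-(a) applies with $\ell$ in place of $m$.

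\emph{Step 1: the bound on $\eta$.} Write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms. The map $M\mapsto M_+$ is the projection on the cone of positive semidefinite matrices, so it does not increase the Frobenius distance to such a matrix. Two centered normal vectors with covariances $\Sigma$ and $\Sigma'$ can be coupled with mean squared distance $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm F}^2$. By the Powers--St{\o}rmer inequality this is at most $\|\Sigma-\Sigma'\|_{\rm tr}$.

In the independent design, $\Sigma=\E\widehat M$ is the covariance matrix of the coefficients of the projection $W_D$ of $W$ on the step functions of order $D$, and $\E\|\widehat M-\Sigma\|_{\rm F}^2\le CD^2/n$. Outside an event of probability $Cn^{-1/2}$, we have $\|\widehat M-\Sigma\|_{\rm F}\le n^{-1/5}$, and hence $\|\widehat M_+-\Sigma\|_{\rm tr}\le1/D$. The space $H^{\beta/2}(0,1)$ embeds in the H\"older space of exponent $\varkappa$. Therefore
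$$
\E\{W(t)-W(t')\}^2=\sup_{\|h\|_\HH\le1}\{h(t)-h(t')\}^2\le C|t-t'|^{2\varkappa},
$$
and $\E\|W-W_D\|_2^2\le CD^{-2\varkappa}$.

In the common design, let $\K_T$ be the covariance matrix of $W_T$. In the same way, $\|\widehat S-\K_T-\tau^2\Id\|_{\rm F}\le n^{-1/5}$ outside an event of probability $Cn^{-1/2}$. Then $\|\K'_T-\K_T\|_{\rm tr}\le2\ell/D$.

From now on we fix the records with index $i>n_1$ outside the exceptional event. In both designs there is a coupling with $\E|W_T-W'_T|^2\le C\ell D^{-2\varkappa}$. Pinsker's inequality gives, for $n$ large,
$$
\eta\le C\sqrt\ell\,D^{-\varkappa}\le n^{-\varkappa_0}.
$$

\emph{Step 2: the bound on $\Delta$.} In the independent design, let $\K'$ be the working covariance and $\theta'_i$ its eigenvalues. Expanding the determinant in principal minors and comparing with the Fredholm expansion gives
$$
\Delta=\sum_{k=0}^\ell\binom\ell ks^{-k}\int_{[0,1]^k}\det\{\K'(t_i,t_j)\}_{i,j\le k}\,dt\le\prod_i(1+\ell\theta'_i/s).
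$$
The $i$th eigenvalue of $\Sigma$ is at most that of $\K$, hence at most $Ci^{-\beta}$.

In the common design, let $j\le\ell$. A cell of order $j$ contains at most $3\ell/j$ points of $T$. If $h$ vanishes on a given regular set of $j$ points, Lemma \ref{samp}-(a) gives $\sum_{t\in T}h(t)^2\le C\ell j^{-\beta}\|h\|_\HH^2$. By the min-max principle, the $i$th eigenvalue of $\K_T$ is at most $C\ell i^{-\beta}$.

The sum of the absolute differences between the ordered eigenvalues of two symmetric matrices is at most their distance in trace norm. So, in both designs,
\begin{equation}\label{Delta}
\ln\Delta\le\sum_i\ln(1+C\ell i^{-\beta})+C\ell/D\le C_4\,\ell^{1/\beta},
\end{equation}
where $C_4$ does not depend on $c_0$. We take $c_0=\min\{1,\varkappa_0/(5C_4)\}$, so that $\Delta\le n^{\varkappa_0/5}$.

\emph{Step 3: the bound on $V(\delta)$.} We check that $g_\ell+b_\ell/L\le C\rho_{n,m}^2$. This is clear if $\ell>m/4$. Otherwise $(c_0L)^\beta/2<\ell\le L^\beta$. Then $b_\ell/L\le C(p\wedge L)L^{-\beta-1}$ and $p\wedge\ell\le(p\wedge L)L^{\beta-1}$. It follows that $g_\ell/(p\wedge L)$ is at most $CL^{-\beta^2-1}$ in the independent design, and at most $CL^{-\beta^2+\beta-1}$ in the common design, where $\beta\ge2$. Both are at most $CL^{-\beta-1}$, as required.

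Since $\rho_{n,m}^2\ge L^{-\beta-1}$, Lemma \ref{fund}-(a) now shows that, for the retained points and $n$ large,
\begin{equation}\label{Vlow}
V(\delta)\ge n^{-\varkappa_0/5}\qquad\text{if }\delta\in\mathcal L\text{ and }\|\delta\|_W\ge C_5\,\rho_{n,m},
\end{equation}
with $C_5$ sufficiently large.

\emph{Step 4: conclusion.} By Lemma \ref{transfer}, $I(\varphi_{\ell,s})\ge n^{-\varkappa_0}/25$ for $n$ large. The other kernels contribute nonnegative amounts, and there are at most $n^{1/10}(1+\log_2n)$ kernels. Since $\varkappa_0\le1/60$, the conditional mean of $I_n$ is at least $n^{-1/5}$ for $n$ large. Its conditional variance is at most $2/n_1$, by Hoeffding's bound for a $U$-statistic whose kernel has second moment at most 1. As $c_{\alpha,n}=O(1/n)$, Chebyshev's inequality bounds the conditional probability of acceptance by $Cn^{-3/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
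It suffices to treat whichever of the three terms of (\ref{rate}) is the largest. For a measurable $\delta$ with values in $[-1/k,1/k]^k$, define $\Pb_\delta$ by
$$
\Pb_\delta(U=\pm u_q\mid W)=\frac1{2k}\pm\frac{\delta_q(W)}2,\qquad1\le q\le k .
$$
Then $\|U\|=1$ and $\E[U\mid W]=\delta(W)$. The null law $\Pb_0$ corresponds to $\delta=0$. The total variation distance between the laws of one observation $(U,O)$ under $\Pb_\delta$ and $\Pb_0$ is
\begin{equation}\label{tv}
\frac12\sum_{q\le k}\E\big|\E[\delta_q(W)\mid O]\big| .
\end{equation}

\emph{The third term.} For the effects constructed in Lemma \ref{fund}-(b), the distance (\ref{tv}) is zero.

\emph{The second term.} We may suppose $m\le L^\beta$, since otherwise the first term is larger. Let $N$ be the power of two with $m^{1/\beta}\le N<2m^{1/\beta}$, and let $k=p\wedge N$. Let $h\in\HH$ correspond to $\omega_q^\top\xi$. By Lemma \ref{coord}, $c_1N\le\|h\|_\HH^2\le c_2N$, and $\langle h,J_Th\rangle_\HH\le CmN^{1-\beta}\le CN$ for every $T$. Lemma \ref{chaos}-(a) and the Cauchy--Schwarz inequality give
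$$
\mathrm{Var}(\omega_q^\top\xi\mid O)\ge\frac{\|h\|_\HH^4}{\|h\|_\HH^2+\langle h,J_Th\rangle_\HH}\ge c_3N .
$$
Put $F_q=\cos(M\omega_q^\top\xi)$ with $M^2=4L/(c_3N)$. Then $\E F_q^2\ge1/2$ and $|\E[F_q\mid O]|\le n^{-2}$. The map $F=(F_q)_{q\le k}$ is $\Lambda$-Lipschitz with $\Lambda=C\sqrt{mL}$. We may take $\Lambda\ge k$, because $k^2\le4m^{2/\beta}\le4mL$. By (\ref{norml}), $\|\delta\|_W^2\ge c\,b_m/L$. By (\ref{tv}), the laws of the whole sample are at distance at most $1/n$.

\emph{The first term.} Here the test may also use the curves $W_i$. The construction is a random multilinear form, in the spirit of \cite{BK} and \cite{Liu}. Take $N=\lceil10L\rceil$ and $k=p\wedge N$. Standardizing $\xi$ gives a linear map $z:\mathcal H_2\to\R^N$ of norm at most $CN^{\beta/2}$ such that $z(W)$ is standard normal. Let $\mathcal Z$ be a $k\times2^N$ matrix with independent standard normal entries, and put
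$$
\Phi(x)=\bigotimes_{j=1}^N(\cos x_j,\sin x_j),\qquad H(x)=\mathcal Z\Phi(x),\qquad x\in\R^N .
$$
We have $\Phi(x)^\top\Phi(y)=\prod_j\cos(x_j-y_j)=\E\exp\{i\sigma^\top(x-y)\}$, where $\sigma$ is a vector of independent signs. Differentiating gives $|\Phi|=1$, $|\partial_v\Phi|=|v|$ and $|\partial_v\partial_{v'}\Phi|\le\sqrt3\,|v||v'|$.

Call $x$ \emph{good} if $|H(x)|\le9\sqrt N$ and the derivative of $H$ has operator norm at most $9\sqrt N$ on the unit ball centered at $x$. Consider the Gaussian process $(y,v,w)\mapsto w^\top\partial_vH(y)$, with $y-x$, $v$ and $w$ in unit balls. Its variances are at most 1, and the variance of an increment is at most five times the squared Euclidean distance between the indices. By the Sudakov--Fernique inequality, its supremum has mean at most $\sqrt5(2\sqrt N+\sqrt k)\le7\sqrt N$. By Gaussian concentration, each $x$ is good with probability at least $1-2e^{-2N}$. On the set of good points $H$ is $18\sqrt N$-Lipschitz, as one sees by treating separately the pairs at distance at most 1 and the others.

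Let $F(w)$ be obtained by truncating each coordinate of $H(z(w))$ to $[-1,1]$. Let $\delta=F/\Lambda$ with $\Lambda=CN^{(\beta+1)/2}\ge k$ and $C$ large. Given the curves, the $k$ coordinates of $(H(z(W_i)))_{i\le n}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma_{ii}=1$ and
$$
\E\|\Sigma-\Id\|_{\rm F}^2\le n^2\{(1+e^{-4})/2\}^N\le n^{-4}.
$$
By Pinsker's inequality, their joint law is within total variation distance $2\sqrt k\,\|\Sigma-\Id\|_{\rm F}$ of the law obtained with $\Sigma=\Id$. This distance has mean $o(1)$.

There are two consequences. First, with $\Sigma=\Id$ the responses would be uniform on $\{\pm u_q\}$, independent of each other and of the curves. So the average over $\mathcal Z$ of $\Pb_\delta(\text{reject})$ is at most $\Pb_0(\text{reject})+o(1)$. Second, the variable $k^{-1}\E[|F(W)|^2\mid\mathcal Z]$ has mean greater than $0.3$. Its variance is $o(1)$, because its second moment is the mean of $k^{-2}|F(W_1)|^2|F(W_2)|^2\in[0,1]$.

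By the Chebyshev and Markov inequalities, there is thus a value of $\mathcal Z$ for which
$$
\Pb_\delta(\text{reject})\le\Pb_0(\text{reject})+o(1),\qquad\E|F(W)|^2\ge k/4,\qquad\Pb(z(W)\text{ is not good})\le n^{-2}.
$$
Fix this value. By Kirszbraun's theorem, the restriction of $H$ to the good points has an $18\sqrt N$-Lipschitz extension to $\R^N$. Use this extension in place of $H$ in the definition of $F$. The rejection probability changes by at most $1/n$, and $\E|F(W)|^2$ by at most $kn^{-2}$. Now (\ref{norml}) applies and gives $\|\delta\|_W^2\ge c(p\wedge L)L^{-\beta-1}$.

All the $o(1)$ terms depend only on $n$, and bounded values of $n$ are covered by taking $\epsilon_n=1$. The law of $T$ was used only for the third term in the common design, which proves the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{estim}]
For the lower bound, apply Theorem \ref{lower} to the test that rejects when $\|\widehat\delta\|_W\ge c\rho_{n,m}/2$. Under one of the laws $\Pb_0$ and $\Pb_\delta$, the estimation error is at least $c\rho_{n,m}/2$ with probability at least $(1-\epsilon_n)/2$.

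For the upper bound, retain $\ell$ points as in the proof of Theorem \ref{upper}, and take the true model as the working model. Then $\eta=0$, and (\ref{Delta}) and (\ref{Vlow}) hold. Below, the norms of the values of $\mathcal B$, defined in (\ref{opB}), are taken in $L^2(\gamma;\mathcal H_1)$. By Lemma \ref{transfer},
\begin{equation}\label{inj}
\|\mathcal B\delta\|\ge n^{-1/5}\qquad\text{if }\delta\in\mathcal L\text{ and }\|\delta\|_W\ge C_5\,\rho_{n,m}.
\end{equation}
The average $\widehat{\mathcal B}=n^{-1}\sum_iw(O_i)\Psi_{O_i}U_i$ satisfies $\E\|\widehat{\mathcal B}-\mathcal B\delta\|^2\le1/n$. Choose $\widehat\delta$ to minimize $\|\widehat{\mathcal B}-\mathcal B\widehat\delta\|$, up to $1/n$, over a countable subset of $\mathcal L$ that is dense for $\|\cdot\|_W$. As $\mathcal B$ is a linear contraction,
$$
\|\mathcal B(\widehat\delta-\delta)\|\le2\|\widehat{\mathcal B}-\mathcal B\delta\|+1/n .
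$$
Apply (\ref{inj}) to $(\widehat\delta-\delta)/2\in\mathcal L$. It shows that $\|\widehat\delta-\delta\|_W\le2C_5\rho_{n,m}$ outside an event of probability $Cn^{-3/5}$. The error is always at most 2, and $n^{-3/5}\le C\rho_{n,m}^2$. The upper bound follows.
\end{proof}

\end{document}
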